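\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\Hi}{\mathbb H}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\title{The duality between isotone and subadditive projections beyond Hilbert spaces, and the cones which admit such projections\thanks{{\it Key words and phrases:} isotone projections, subadditive projections, complementarity problems, vector lattices, Dirichlet forms.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
S. Z. N\'emeth proved that, for mutually dual cones $K$ and $L$ of a Hilbert space, the metric projection onto $K$ is isotone exactly when the metric projection onto $L$ is subadditive. We extend this duality to arbitrary real vector spaces, replacing the identity of the Hilbert space by any operator $A$, linear or not, whose complementarity problems are uniquely solvable. We then determine when the two properties hold. For pointed cones and a strictly monotone, hemicontinuous, coercive operator on a reflexive Banach space, they hold if and only if $L$ is latticial and $A$ is $T$-monotone. The cones are not assumed to be generating or normal. In separable Hilbert spaces this yields a complete description: apart from trivial summands, the cones with subadditive metric projection are the positive cones of the conservative symmetric Dirichlet spaces over probability spaces.
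\end{abstract}

\section{Introduction}

Order properties of projections onto cones are used to prove the convergence of iterative methods for complementarity problems. Two such properties are linked by a duality. Let $K$ and $L$ be mutually dual closed convex cones in a Hilbert space, with metric projections $P_K$ and $P_L$. Then
\begin{equation}\label{old}
P_K\textrm{ is $K$-isotone}\iff P_L\textrm{ is $L$-subadditive}.
\end{equation}
This was shown in Euclidean spaces by A. B. N\'emeth and S. Z. N\'emeth \cite{NN12}, and in Hilbert spaces by S. Z. N\'emeth \cite{N12}. We consider two questions: how much of the Hilbert structure does (\ref{old}) need, and which cones have these properties?

Retractions and projections onto cones of more general spaces are studied in \cite{NN20,AN20,NN26}, but the duality appears there only in Hilbert spaces (Theorem 7 of \cite{NN20} and Theorem 7 of \cite{AN20}). It is false for general mutually polar retractions \cite[Example 4]{NN20}, and for the two metric projections in a Banach space and its dual (Example \ref{e1} below). We start instead from the complementarity problem
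\[l\in L,\qquad k=A(z+l)-Az-f\in K,\qquad\lng k,l\rng=0,\]
which is Moreau's decomposition when $A$ is the identity. Theorem \ref{t1} proves the duality between the two components of its solution, assuming only unique solvability. No topology, symmetry or linearity is needed. The theorem also shows that subadditivity follows from a much weaker condition on the faces of $L$.

In Euclidean spaces the second question is settled: a pointed generating cone has subadditive projection exactly when it is generated by a basis with pairwise non-acute angles \cite{IN86,NN12}. In Hilbert spaces, Isac and N\'emeth \cite{IN90} proved that a pointed \emph{generating} cone with isotone projection is latticial. The corresponding statement for subadditive projections is given in \cite[Theorem 7]{NN20} for \emph{normal generating} cones of separable spaces. These hypotheses already exclude the positive cone of the Sobolev space $H^1(0,1)$ and its dual, and latticiality alone is not a sufficient condition. Theorem \ref{t2} removes the hypotheses and gives a necessary and sufficient condition, for nonlinear operators on reflexive Banach spaces. Theorem \ref{t3} turns this condition into a concrete description of the cones in separable Hilbert spaces.

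The sufficiency part of Theorem \ref{t2} is classical in substance. In a vector lattice, $T$-monotonicity \cite{BS68} and related conditions lead to comparison principles, least element properties and Lewy--Stampacchia inequalities; see \cite{CD80,GM15,LS25}. Converse statements are known in potential theory, where the modulus contraction is related to the principles of domination and of the reduced function. We refer to \cite{D65,I67} for Hilbert spaces of functions, to \cite{KM75} for gradients of convex functionals on spaces of functions, and to \cite{An72,BBC81} for the abstract linear theory. To our knowledge, these converses start from a space of functions or from a lattice assumption. The main point of Theorem \ref{t2} is that the lattice structure is deduced, starting from an abstract cone and a nonlinear operator.

The next section contains the terminology, the general form of Moreau's decomposition and the two known results on which we mainly rely. The last section contains the three theorems, followed by examples on their hypotheses.

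\section{Preliminaries}

All vector spaces are real. A \emph{convex cone} is a nonempty set $L$ closed under addition and under multiplication by nonnegative scalars. We write $x\le_Ly$ if $y-x\in L$. The cone is \emph{pointed} if $L\cap(-L)=\{0\}$, \emph{generating} if $L-L$ is the whole space, and \emph{latticial} if $\le_L$ makes the whole space a vector lattice. In a vector lattice we use the usual symbols $\vee$, $\wedge$, $x^+$, $x^-$ and $|x|$. Every vector lattice has the \emph{Riesz decomposition property}: if $k_1,k_2\ge0$ and $0\le r\le k_1+k_2$, then $r=r_1+r_2$ with $0\le r_i\le k_i$.

A mapping $\rho$ is \emph{$K$-isotone} if $x\le_Ky$ implies $\rho x\le_K\rho y$. It is \emph{$L$-subadditive} if $\rho(x+y)\le_L\rho x+\rho y$ for all $x,y$.

Let $X,Y$ be vector spaces with a bilinear form $\lng\cdot,\cdot\rng:Y\times X\to\R$. Let $K\subset Y$ and $L\subset X$ be convex cones with $\lng k,l\rng\ge0$ for all $k\in K$, $l\in L$. For a mapping $A:X\to Y$ and $z\in X$, put $A_zx=A(z+x)-Az$. We call $(K,L,A)$ a \emph{Moreau triple} if for every $z\in X$ and $f\in Y$ there is exactly one pair $(k,l)$ such that
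\begin{equation}\label{dec}
f=A_zl-k,\qquad k\in K,\quad l\in L,\quad\lng k,l\rng=0.
\end{equation}
We then define $P_L^z:Y\to L$ and $P_K^z:Y\to K$ by $P_L^zf=l$ and $P_K^z(-f)=k$. By uniqueness,
\begin{equation}\label{triv}
P_K^zk=k,\qquad P_L^z(-k)=0,\qquad P_L^z(A_zl)=l\qquad(k\in K,\ l\in L).
\end{equation}
If $A$ is linear, these mappings do not depend on $z$.

Now let $X$ be a reflexive Banach space and $Y=X^*$. The closed convex cones $K\subset X^*$ and $L\subset X$ are \emph{mutually dual} if each consists of all the elements which are nonnegative on the other. We call $A:X\to X^*$ \emph{admissible} if it is
\begin{itemize}
\item strictly monotone: $\lng Au-Av,u-v\rng>0$ whenever $u\ne v$;
\item hemicontinuous: $t\mapsto\lng A(u+tv),w\rng$ is continuous for all $u,v,w$;
\item coercive: $\lng Au,u-z\rng/\|u\|\to\infty$ as $\|u\|\to\infty$, for every $z$.
\end{itemize}
Coercivity implies that, for every $z\in X$ and every bounded set $F\subset X^*$,
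\begin{equation}\label{bd}
\{u\in X:\ \lng Au-f,u-z\rng\le0\textrm{ for some }f\in F\}\quad\textrm{is bounded.}
\end{equation}
The following is the theorem of Browder, Hartman and Stampacchia \cite{B65,HS66}.

\begin{lemma}\label{l1}
Let $A$ be admissible, $C\subset X$ a nonempty closed convex set and $f\in X^*$. Then there is exactly one $u\in C$ with $\lng Au-f,v-u\rng\ge0$ for all $v\in C$.
\end{lemma}

Taking $C=X$ shows that $A$ is bijective. If $K,L$ are mutually dual and $C=z+L$, the variational inequality is equivalent to
\begin{equation}\label{obs}
z\le_Lu,\qquad f\le_KAu,\qquad\lng Au-f,u-z\rng=0.
\end{equation}
We denote its solution by $S(f,z)$. It follows that $(K,L,A)$ is a Moreau triple, and that
\begin{equation}\label{SP}
S(f,z)=z+P_L^z(f-Az),\qquad AS(f,z)-f=P_K^z(Az-f).
\end{equation}

If $A$ is the identity of a Hilbert space, then $P_K^z$ and $P_L^z$ are the metric projections $P_K$ and $P_L$, by Moreau's theorem \cite{M62}. If $A$ is the duality mapping of a smooth, strictly convex, reflexive space, then $P_K^0$ is the metric projection of $X^*$ onto $K$, the mapping $P_L^0$ is the generalized projection onto $L$, and (\ref{dec}) with $z=0$ is Alber's decomposition \cite{Al05}. Other admissible operators are those of the bounded coercive bilinear forms, symmetric or not, and $-\Delta_p$ on $W_0^{1,p}$ of a bounded domain, $1<p<\infty$.

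\begin{lemma}\label{l2}
Let $K,L$ be mutually dual, $L$ generating, $x_1,x_2\in X$ and $k\in X^*$. Suppose that $u$ minimizes $k$ on $(x_1+L)\cap(x_2+L)$, or that $u$ maximizes $k$ on $(x_1-L)\cap(x_2-L)$. Then $k=k_1+k_2$ with $k_i\in K$ and $\lng k_i,u-x_i\rng=0$ for $i=1,2$.
\end{lemma}

\begin{proof}
By the theorem of Attouch and Brezis \cite{AB86}, $\partial(\varphi_1+\varphi_2)=\partial\varphi_1+\partial\varphi_2$ for proper, lower semicontinuous convex functions on a Banach space $X$ with $\operatorname{dom}\varphi_1-\operatorname{dom}\varphi_2=X$. In the first case, apply this to the indicator functions $\varphi_i$ of $x_i+L$ and to $-k\in\partial(\varphi_1+\varphi_2)(u)$. The second case reduces to the first by changing the signs of $u,x_1,x_2$.
\end{proof}

Finally, let $(\Omega,\mu)$ be a probability space. A (symmetric) \emph{Dirichlet form} is a positive semidefinite symmetric bilinear form $\E$ on a dense subspace $\F$ of $L^2(\mu)$ with two properties. First, $\F$ is a Hilbert space for the scalar product $\E(u,v)+\int uv\,d\mu$. Second, if $u\in\F$, then $v=u^+\wedge1\in\F$ and $\E(v,v)\le\E(u,u)$. We call this Hilbert space a \emph{Dirichlet space}, and we call it \emph{conservative} if $1\in\F$ and $\E(1,1)=0$. For every Dirichlet form, $u\in\F$ implies $|u|\in\F$ and $\E(|u|,|u|)\le\E(u,u)$; see \cite[Section 1.4]{FOT11}.

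\section{The main results}

\begin{theorem}\label{t1}
For any Moreau triple $(K,L,A)$ the following statements are equivalent. In {\rm(ii)} and {\rm(iii)} we write $z'=z+P_L^zf$.
\begin{enumerate}[\rm(i)]
\item $P_K^z$ is $K$-isotone for all $z\in X$.
\item $P_L^z(f+g)\le_LP_L^zf+P_L^{z'}g$ for all $z\in X$ and $f,g\in Y$.
\item If $z\in X$, $f,g\in Y$, $m\in K$ and $\lng m,P_L^zf\rng=\lng m,P_L^{z'}g\rng=0$, then $\lng m,P_L^z(f+g)\rng=0$.
\item If $z\in X$, $k\in K$ and $g\le_Kk$, then $P_K^zg\le_Kk$.
\item If $z\in X$, $u\in L$ and $f\le_KA_zu$, then $P_L^zf\le_Lu$.
\end{enumerate}
In particular, if $A$ is linear, then $P_K^0$ is $K$-isotone if and only if $P_L^0$ is $L$-subadditive.
\end{theorem}

\begin{proof}

(i)$\implies$(iv): This follows from $P_K^zk=k$.
\smallskip

(iv)$\implies$(v): Let $f=A_zw-q$ be the decomposition (\ref{dec}) of $f$ at $z$, so that $w=P_L^zf$. Put $h=A_zu-A_zw$. Since $f\le_KA_zu$, we have $-h\le_Kq$. Let $h=A_{z+w}s-r$ be the decomposition of $h$ at $z+w$. By (iv),
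\[r=P_K^{z+w}(-h)\le_Kq,\]
and therefore $0\le\lng r,w\rng\le\lng q,w\rng=0$. Hence
\[A_zu=A_zw+A_{z+w}s-r=A_z(w+s)-r,\qquad\lng r,w+s\rng=0.\]
This is a decomposition of $A_zu$ at $z$. By (\ref{triv}), $u=w+s$, and so $w\le_Lu$.
\smallskip

(v)$\implies$(ii): Put $u=P_L^zf$ and $v=P_L^{z+u}g$. Then
\[f+g\le_KA_zu+A_{z+u}v=A_z(u+v),\]
and (v) gives $P_L^z(f+g)\le_Lu+v$.
\smallskip

(ii)$\implies$(iii): Pair the inequality in (ii) with $m$.
\smallskip

(iii)$\implies$(i): Let $h\in Y$ and $k\in K$. Consider the decompositions at $z$
\[-h=A_zu-p,\qquad A_zu-k=A_zw-q.\]
Apply (iii) with $f=A_zu$, $g=-k$ and $m=p$. Its hypothesis holds by (\ref{triv}), so $\lng p,w\rng=0$. Thus
\[-(h+k)=A_zw-(p+q),\qquad\lng p+q,w\rng=0.\]
By uniqueness, $P_K^z(h+k)=p+q=P_K^zh+q$, with $q\in K$.
\end{proof}

The equivalence (\ref{old}) is the case of (i)$\iff$(ii) in which $A$ is the identity of a Hilbert space. Statement (iv) is a form of the Lewy--Stampacchia inequality which makes sense without lattice operations. By (\ref{triv}), statement (v) is equivalent to the comparison principle: $f\le_Kg$ implies $P_L^zf\le_LP_L^zg$. The next theorem determines when these statements hold.

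\begin{theorem}\label{t2}
Let $X$ be a reflexive Banach space, let $K\subset X^*$ and $L\subset X$ be mutually dual pointed closed convex cones, and let $A:X\to X^*$ be admissible. Then the statements {\rm(i)--(v)} are equivalent to
\begin{enumerate}
\item[\rm(vi)] $L$ is latticial, and $A$ is $T$-monotone, that is,
\[\lng Au-Av,(u-v)^+\rng\ge0\quad\textrm{for all }u,v\in X.\]
\end{enumerate}
If they hold, then $K-K$ is a vector lattice under $\le_K$.
\end{theorem}

\begin{proof}
We write $\le$ for $\le_L$ in $X$ and for $\le_K$ in $X^*$.
\smallskip

(vi)$\implies$(v): By (\ref{SP}), we have to show that $u=S(f,z)$ satisfies $u\le v$ whenever $z\le v$ and $f\le Av$. Put $y=(u-v)^+$. Then $0\le y\le u-z$, so $\lng Au-f,y\rng=0\le\lng Av-f,y\rng$. The point $u'=u-y/2$ satisfies $(u'-v)^+=y/2$. Hence
\[\lng Au,y\rng\le\lng Av,y\rng\le\lng Au',y\rng.\]
Thus $\lng Au-Au',u-u'\rng\le0$, and strict monotonicity gives $y=0$.
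\smallskip

(iv)$\implies$(vi): By (\ref{SP}), statement (iv) with $g=Az-f$ and $k=c-f$ reads
\begin{equation}\label{LS}
f\le c\ \textrm{ and }\ Az\le c\quad\implies\quad AS(f,z)\le c.
\end{equation}
We proceed in six steps.
\smallskip

\emph{Step 1. Let $k\in K$ and $Au\le Av+k$. If $\lng r,u-v\rng\le0$ whenever $0\le r\le k$, then $u\le v$.}

Put $y=S(Av,u)$ and $r=Ay-Av$. By (\ref{obs}) and (\ref{LS}), $0\le r\le k$ and $\lng r,y-u\rng=0$. Hence $\lng Ay-Av,y-v\rng=\lng r,u-v\rng\le0$, and so $v=y\ge u$.

The case $k=0$, with $K$ pointed, shows that
\begin{equation}\label{inv}
Au\le Av\quad\implies\quad u\le v.
\end{equation}
In particular, $S(A0,x)$ is an upper bound of $0$ and $x$ for every $x\in X$. Therefore $L$ is generating. Consequently, each set $\{r:0\le r\le k\}$ is pointwise bounded on $X$, and thus norm bounded.
\smallskip

\emph{Step 2. $K-K$ is a vector lattice.}

By translation, it suffices to find the supremum of two elements $a,b\in K$. We use an alternating iteration in the spirit of \cite{IN90}, followed by Minty's monotonicity argument. Put $u_0=A^{-1}a$ and
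\[u_{n+1}=S(b,u_n)\ \textrm{ for even }n,\qquad u_{n+1}=S(a,u_n)\ \textrm{ for odd }n.\]
The sequence $(u_n)$ is increasing, $a\le Au_n$ for even $n$, and $b\le Au_n$ for odd $n$. By (\ref{LS}) and induction, $Au_n\le c$ for every upper bound $c$ of $a$ and $b$. In particular $0\le Au_n\le a+b$, so $(Au_n)$ is bounded.

By (\ref{inv}), $u_n\le v:=A^{-1}(a+b)$. Hence $\lng Au_n,u_n-v\rng\le0$, and $(u_n)$ is bounded by (\ref{bd}). The weak limit of any weakly convergent subsequence is an upper bound of the whole sequence, so any two such limits dominate each other. As $L$ is pointed, $(u_n)$ converges weakly to some $u$, and $u_n\le u$ for all $n$. For every $y\in X$,
\[\lng Ay,u_n-y\rng\le\lng Au_n,u_n-y\rng\le\lng Au_n,u-y\rng.\]
If $h$ is the weak limit of a subsequence of $(Au_n)$, we obtain $\lng h-Ay,u-y\rng\ge0$ for all $y$. Taking $y=u-tx$, dividing by $t$ and letting $t\downarrow0$ gives $h=Au$. So $(Au_n)$ converges weakly to $Au$. It follows that $Au$ is an upper bound of $a$ and $b$ which lies below every other upper bound.
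\smallskip

\emph{Step 3. For $x_1,x_2\in X$ and $f\in X^*$, the set $M=\{v:x_1\le v,\ x_2\le v,\ f\le Av\}$ has a least element.}

The set $C=(x_1+L)\cap(x_2+L)$ is nonempty, because $L$ is generating. Let $u\in C$ be given by Lemma \ref{l1}, and put $k=Au-f$. By Lemma \ref{l2}, $k=k_1+k_2$ with $k_i\in K$ and $\lng k_i,u-x_i\rng=0$. In particular $u\in M$.

Let $v\in M$. Then $Au\le Av+k$. If $0\le r\le k$, then Step 2 gives $r=r_1+r_2$ with $0\le r_i\le k_i$. Hence $\lng r_i,u-x_i\rng=0$, and
\[\lng r,u-v\rng=\lng r_1,x_1-v\rng+\lng r_2,x_2-v\rng\le0.\]
By Step 1, $u\le v$.
\smallskip

\emph{Step 4. If $f\le Au$ and $f\le Av$, then $w=u\wedge v$ exists and $f\le Aw$.}

Let $D=(u-L)\cap(v-L)$, which is nonempty, and let $D_0=\{y\in D:f\le Ay\}$. For $y\in D_0$ we have $\lng Ay-f,y-v\rng\le0$. By (\ref{bd}), $D_0$ is contained in a closed ball $B$.

If $x_1,x_2\in D$, then the set $M$ of Step 3 contains $u$ and $v$, so its least element belongs to $D_0$. By induction, every finite subset of $D$ has an upper bound in $D_0$. The weakly compact sets $B\cap D\cap(x+L)$, $x\in D$, therefore have the finite intersection property. A point $w$ common to all of them is the greatest element of $D$. This point has an upper bound in $D_0$, which must be $w$ itself.
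\smallskip

\emph{Step 5. In the situation of Step 4, $\lng Au-Aw,v-w\rng\le0$.}

The point $w$ maximizes the functional $Au-f\in K$ on $D$. By Lemma \ref{l2},
\[Au-f=k_1+k_2,\qquad k_1,k_2\in K,\qquad\lng k_1,u-w\rng=\lng k_2,v-w\rng=0.\]
By (\ref{obs}), $u=S(f+k_2,w)$. Both $f+k_2$ and $Aw$ lie below $Aw+k_2$. So (\ref{LS}) gives $Au\le Aw+k_2$, and it remains to pair this inequality with $v-w\in L$.
\smallskip

\emph{Step 6. For all $u,v\in X$, the infimum $u\wedge v$ exists and $\lng Av-Au,v-u\wedge v\rng\ge0$.}

The annihilator of $K-K$ in $X^{**}=X$ is $L\cap(-L)=\{0\}$. Hence $K-K$ is dense in $X^*$, and we can choose $f_n\in Av+(K-K)$ converging in norm to $Au$. Put $u_n=S(f_n,u)$. Then $u\le u_n$, and $(u_n)$ is bounded by (\ref{obs}) and (\ref{bd}). Passing to a subsequence, let it converge weakly to $\bar u\ge u$. The point $y=(u+\bar u)/2$ lies in $u+L$, so
\[\lng Ay-f_n,y-u_n\rng\ge\lng Au_n-f_n,y-u_n\rng\ge0.\]
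Since $y-\bar u=u-y$, in the limit we get $\lng Ay-Au,u-y\rng\ge0$. Thus $y=u$, that is, $\bar u=u$.

As $Au_n-Av\in K-K$, the elements $Au_n$ and $Av$ have a common lower bound. By Step 4, $w_n=u_n\wedge v$ exists. Using in turn $f_n\le Au_n$, Step 5 and the monotonicity of $A$, we obtain
\begin{equation}\label{chain}
\lng f_n,v-w_n\rng\le\lng Au_n,v-w_n\rng\le\lng Aw_n,v-w_n\rng\le\lng Av,v-w_n\rng.
\end{equation}
In particular $\lng Aw_n-f_n,w_n-v\rng\le0$, so $(w_n)$ is bounded by (\ref{bd}). Passing to a further subsequence, let it converge weakly to $w$. Since $L$ is weakly closed, $w\le u$ and $w\le v$. Any lower bound $x$ of $u$ and $v$ is also a lower bound of $u_n$ and $v$. Hence $x\le w_n$ for all $n$, and $x\le w$. This proves that $w=u\wedge v$. The two outer terms of (\ref{chain}) give $\lng Au,v-w\rng\le\lng Av,v-w\rng$ in the limit.
\smallskip

Since $v-u\wedge v=(v-u)^+$, Step 6 is (vi). The last assertion of the theorem is Step 2.
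\end{proof}

For example, no admissible operator satisfies the comparison principle on a Lorentz cone of dimension at least three, or on the cone of positive semidefinite matrices of order at least two.

We now return to the metric projections onto mutually dual closed convex cones $K,L$ of a Hilbert space $\Hi$. The subspaces $V=K\cap(-K)=L^\perp$ and $W=L\cap(-L)=K^\perp$ are orthogonal. Put $\Hi_0=(V+W)^\perp$, $K_0=K\cap\Hi_0$ and $L_0=L\cap\Hi_0$. Then $K=V+K_0$ and $L=W+L_0$, and the cones $K_0,L_0$ are pointed and mutually dual in $\Hi_0$. For $v\in V$, $w\in W$ and $x\in\Hi_0$ we have
\[P_K(v+w+x)=v+P_{K_0}x,\qquad P_L(v+w+x)=w+P_{L_0}x.\]
So the properties in (\ref{old}) hold for $K,L$ if and only if they hold for $K_0,L_0$. It is therefore enough to describe the pointed case.

\begin{theorem}\label{t3}
Let $K,L$ be mutually dual pointed closed convex cones in a Hilbert space $\Hi\ne\{0\}$. The following statements are equivalent:
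\begin{enumerate}[\rm(a)]
\item $P_K$ is $K$-isotone.
\item $P_L$ is $L$-subadditive.
\item For every exposed face $F=L\cap m^\perp$, $m\in K$, the set $P_L^{-1}(F)$ is convex.
\item $L$ is latticial and $\|\,|x|\,\|\le\|x\|$ for all $x\in\Hi$.
\end{enumerate}
Suppose that $\Hi$ is separable or, more generally, that some $e\in\Hi$ satisfies $\lng e,l\rng>0$ for all $l\in L\setminus\{0\}$. Then these statements are also equivalent to
\begin{enumerate}
\item[\rm(e)] There is a linear isometry of $\Hi$ onto a conservative Dirichlet space $\F$ over a probability space, which maps $L$ onto $\{u\in\F:u\ge0\textrm{ a.e.}\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take for $A$ the identity. All lattice operations refer to $\le_L$. Statements (a) and (b) are (i) and (ii). Since $P_L$ is positively homogeneous, $P_L^{-1}(F)$ is convex if and only if it is closed under addition. Hence (c) is (iii).

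The inequality in (d) is equivalent to
\begin{equation}\label{obtuse}
\lng x^+,x^-\rng\le0\qquad(x\in\Hi).
\end{equation}
This implies $\lng x,x^+\rng\ge0$, which is $T$-monotonicity. Conversely, apply the last inequality to $tx^+-x^-$, divide by $t$ and let $t\downarrow0$ to obtain (\ref{obtuse}). So (d) is (vi), and (a)--(d) are equivalent by Theorems \ref{t1} and \ref{t2}.

If $\Hi$ is separable, take a sequence $(k_n)$ dense in $K$ and put $e=\sum_n2^{-n}k_n/(1+\|k_n\|)$. An element of $L$ orthogonal to $e$ is orthogonal to $K$, and hence is zero. So $e$ has the required property.
\smallskip

(e)$\implies$(d): This follows from the property of Dirichlet forms recalled at the end of Section 2.
\smallskip

(d)$\implies$(e): We use Kakutani's representation theorem, with $e$ in the role of both the unit function and the measure. Normalize $\|e\|=1$. We have $e\in K$, and $K\subset L$ by (\ref{inv}). The function $N(x)=\lng e,|x|\rng$ is a lattice norm on $\Hi$ which is additive on $L$. The completion $Z$ of $(\Hi,N)$ is therefore an abstract $L^1$-space. It contains $\Hi$ as a dense vector sublattice, and its positive cone is the closure of $L$.

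For $y\ge0$ and $t>0$ put $y_t=(y-te)^+$, so that $y-y_t=te-(y-te)^-$. For $y\in L$, inequality (\ref{obtuse}) gives
\begin{equation}\label{cut}
\|y\|^2-\|y_t\|^2\ge2\lng y-y_t,y_t\rng\ge2t\lng e,y_t\rng=2tN(y_t).
\end{equation}
Hence $N(y_t)\to0$ as $t\to\infty$. The mappings $y\mapsto y_t$ are nonexpansive for $N$, so the same is true for every positive $y\in Z$. Thus $y\wedge te\to y$, and $e$ is a weak unit of $Z$.

By Kakutani's theorem \cite{K41}, an abstract $L^1$-space with a weak unit is lattice isometric to $L^1(\Omega,\mu)$ for a finite measure $\mu$, with the unit corresponding to the function $1$. We make this identification. Then $L$ is the set of nonnegative functions in $\Hi$, and
\begin{equation}\label{mean}
\int x\,d\mu=N(x^+)-N(x^-)=\lng e,x\rng\qquad(x\in\Hi).
\end{equation}
In particular $\mu(\Omega)=1$.

Let $y\in L$. Since $(y_s)_t=y_{s+t}$, adding the inequalities (\ref{cut}) for $y,y_t,y_{2t},\dots$ gives
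\[\|y\|^2\ge\int2t\sum_{j\ge1}(y-jt)^+\,d\mu.\]
As $t\downarrow0$, the integrand tends pointwise to $y^2$. By Fatou's lemma, $\int y^2d\mu\le\|y\|^2$. Taking $y=|x|$ and using (d), we get $\int x^2d\mu\le\|x\|^2$ for all $x\in\Hi$. Hence $\Hi\subset L^2(\mu)$, and
\[\E(x,y)=\lng x,y\rng-\int xy\,d\mu\]
is a positive semidefinite symmetric form on $\F=\Hi$. The scalar product associated with $\E$ is that of $\Hi$, so $\F$ is complete.

If $h$ is a measurable function with $|h|\le c$, choose $x_n\in\Hi$ converging to $h$ in $L^1(\mu)$. Then $(x_n\wedge ce)\vee(-ce)\in\Hi$ converges to $h$ in $L^2(\mu)$. So $\F$ is dense in $L^2(\mu)$.

Write $\E(x)=\E(x,x)$. By (\ref{mean}), $\E(1,x)=0$ for all $x\in\F$. By (\ref{obtuse}), $\E(x^+,x^-)\le0$, and hence $\E(x^+)\le\E(x)$. Since $x^+\wedge1=1-(1-x^+)^+$, we conclude that
\[\E(x^+\wedge1)=\E((1-x^+)^+)\le\E(1-x^+)=\E(x^+)\le\E(x).\]
Thus $\F$ is a conservative Dirichlet space.
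\end{proof}

The first two examples explain the form which the duality takes for nonlinear operators.

\begin{example}\label{e1}\rm
In a Banach space one cannot use metric projections on both sides of (\ref{old}). Let $X=\R^3$ with the $\ell^4$-norm, and let $L$ be the ray through $(1,1,1)$. Then $K=\{g:s(g)\ge0\}$, where $s(g)=g_1+g_2+g_3$. The metric projection $Q$ of $X^*$ onto $K$ satisfies $s(Qg)=s(g)^+$, so it is $K$-isotone. The metric projection onto $L$ vanishes at $x$ exactly when $x_1^3+x_2^3+x_3^3\le0$. It vanishes at the three cyclic permutations of $(-2^{1/3},1,1)$, whose sum is a nonzero element of $L$. So it is not $L$-subadditive.
\end{example}

\begin{example}\rm
A single point $z$ does not suffice in (i). Let $K=L=\R^2_+$, and let $\varphi\ne0$ be a smooth function with compact support in the open quadrant $G$. For small $\varepsilon>0$, the operator $A=I+\varepsilon\nabla\varphi$ is admissible and has a positive definite Jacobian. It is the identity outside $G$, so it maps $G$ onto $G$. Hence $P_K^0g=g^+$ is isotone. The function $\partial_1\partial_2\varphi$ is nonzero and has integral zero, so it is positive somewhere. At the image of such a point, the Jacobian of $A^{-1}$ has a negative entry. Since $P_L^0=A^{-1}$ on $G$, the inequality in (ii) fails for $z=0$ and some $f\in G$, $g\in-K$.
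\end{example}

The last two examples concern the hypotheses of Theorem \ref{t3}.

\begin{example}\rm
The cone $L$ of nonnegative functions in $H^1(0,1)$ satisfies (d). The functions $1+\sin nt$ lie between $0$ and $2$ and are unbounded in norm, so $L$ is not normal. By the uniform boundedness principle, $K$ is not generating. Thus the hypotheses of \cite{IN90} and \cite[Theorem 7]{NN20} do exclude cones with the properties in (\ref{old}), and $K-K$ cannot be replaced by $X^*$ in Theorem \ref{t2}.
\end{example}

\begin{example}\rm
The existence of $e$ is necessary for (e), because the function $1$ is such a vector. It does not follow from (d). Let $\Gamma$ be an uncountable set and $o\notin\Gamma$. Let $\Hi$ be the Hilbert space of functions on $\Gamma\cup\{o\}$ with
\[\|u\|^2=u(o)^2+\sum_{\gamma\in\Gamma}(u(\gamma)-u(o))^2<\infty.\]
Its cone $L$ of nonnegative functions is closed and satisfies (d). The indicator functions of the points of $\Gamma$ form an uncountable orthonormal system in $L$. Every $e\in\Hi$ is therefore orthogonal to one of them.
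\end{example}

\begin{thebibliography}{99}\small

\bibitem{Al05} Ya. I. Alber. James orthogonality and orthogonal decompositions of Banach spaces. \emph{J. Math. Anal. Appl.}, 312:330--342, 2005.

\bibitem{An72} A. Ancona. Contraction module et principe de r\'eduite dans les espaces ordonn\'es \`a forme coercive. \emph{C. R. Acad. Sci. Paris S\'er. A}, 275, 1972.

\bibitem{AB86} H. Attouch and H. Brezis. Duality for the sum of convex functions in general Banach spaces. In \emph{Aspects of Mathematics and its Applications}, pages 125--133. North-Holland, 1986.

\bibitem{BBC81} N. Boboc, Gh. Bucur and A. Cornea. \emph{Order and Convexity in Potential Theory: H-Cones}. Lecture Notes in Math. 853. Springer, 1981.

\bibitem{BS68} H. Brezis and G. Stampacchia. Sur la r\'egularit\'e de la solution d'in\'equations elliptiques. \emph{Bull. Soc. Math. France}, 96:153--180, 1968.

\bibitem{B65} F. E. Browder. Nonlinear monotone operators and convex sets in Banach spaces. \emph{Bull. Amer. Math. Soc.}, 71:780--785, 1965.

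\bibitem{CD80} C. W. Cryer and M. A. H. Dempster. Equivalence of linear complementarity problems and linear programs in vector lattice Hilbert spaces. \emph{SIAM J. Control Optim.}, 18:76--90, 1980.

\bibitem{D65} J. Deny. Principe complet du maximum et contractions. \emph{Ann. Inst. Fourier}, 15(1):259--271, 1965.

\bibitem{FOT11} M. Fukushima, Y. Oshima and M. Takeda. \emph{Dirichlet Forms and Symmetric Markov Processes}. De Gruyter, second edition, 2011.

\bibitem{GM15} N. Gigli and S. Mosconi. The abstract Lewy--Stampacchia inequality and applications. \emph{J. Math. Pures Appl.}, 104:258--275, 2015.

\bibitem{HS66} P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. \emph{Acta Math.}, 115:271--310, 1966.

\bibitem{IN86} G. Isac and A. B. N\'emeth. Monotonicity of metric projections onto positive cones of ordered Euclidean spaces. \emph{Arch. Math.}, 46:568--576, 1986. Corrigendum, 49:367--368, 1987.

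\bibitem{IN90} G. Isac and A. B. N\'emeth. Every generating isotone projection cone is latticial and correct. \emph{J. Math. Anal. Appl.}, 147:53--62, 1990.

\bibitem{I67} M. It\^o. Note sur contractions et principes du maximum. \emph{Osaka J. Math.}, 4:217--226, 1967.

\bibitem{K41} S. Kakutani. Concrete representation of abstract $(L)$-spaces and the mean ergodic theorem. \emph{Ann. of Math.}, 42:523--537, 1941.

\bibitem{KM75} N. Kenmochi and Y. Mizuta. Potential theoretic properties of the gradient of a convex function on a functional space. \emph{Nagoya Math. J.}, 59:199--215, 1975.

\bibitem{LS25} F. L\'eger and M. Sylvestre. A comparison principle for variational problems: with application to optimal transport. arXiv:2506.18884, 2025.

\bibitem{M62} J. J. Moreau. D\'ecomposition orthogonale d'un espace hilbertien selon deux c\^ones mutuellement polaires. \emph{C. R. Acad. Sci.}, 255:238--240, 1962.

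\bibitem{AN20} A. B. N\'emeth. Mutually polar retractions on convex cones. arXiv:2012.04530, 2020.

\bibitem{NN12} A. B. N\'emeth and S. Z. N\'emeth. A duality between the metric projection onto a convex cone and the metric projection onto its dual. \emph{J. Math. Anal. Appl.}, 392:172--178, 2012.

\bibitem{NN20} A. B. N\'emeth and S. Z. N\'emeth. Subadditive retractions on cones and asymmetric vector norms. arXiv:2005.10508, 2020.

\bibitem{NN26} A. B. N\'emeth and S. Z. N\'emeth. Converses of Moreau's decomposition theorem. arXiv:2610.22106, 2026.

\bibitem{N12} S. Z. N\'emeth. A duality between the metric projection onto a convex cone and the metric projection onto its dual in Hilbert spaces. arXiv:1212.5438, 2012.

\end{thebibliography}

\end{document}
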